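\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{mdframed}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\clip}{clip}
\newmdenv[linewidth=1]{algbox}

\begin{document}
\title{Locality Sensitive Hashing versus Embedding\\ in Uniformly Smooth and Convex Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest advantage that data-independent locality sensitive hashing (LSH) can have over embedding into $L_1$. Let $X$ be a finite-dimensional normed space that is $p$-uniformly smooth and $q$-uniformly convex with bounded constants, where $1<p<2\le q<\infty$. If $X$ has a hash family with approximation $c$ in which far pairs collide with probability at most $1/n$ and near pairs with probability at least $9/n$, then $X$ embeds into $L_1$ with distortion $O(c(\ln n)^{1/p-1/q})$. For all such $p,q$ we construct norms showing that this bound, and the underlying lower bound on the exponent $\rho$, are tight up to constant factors. For arbitrary finite-dimensional norms, with $L_{1/2}$ as the target, the tight bound is $\Theta(c\ln n)$. The bound that follows from the sketching theorem of Andoni, Krauthgamer and Razenshteyn (STOC 2015) is polynomial in $n$. Our constructions concern collision probabilities only, not evaluation time.
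\end{abstract}

\section{Introduction}
In $c$-approximate near neighbor search, one stores $n$ points of a normed space so that a query within distance $1$ of the data can be answered with a data point within distance $c$. Locality sensitive hashing~\cite{HIM12} does this with random partitions chosen independently of the data. If far pairs collide with probability at most $1/n$ and near pairs with probability $\Omega(n^{-\rho})$, then $O(n^\rho)$ hash tables suffice. For $\ell_p$ with $1<p<2$, Nguyen~\cite{Ngu13} obtained $\rho=O((\ln c)^2/c^p)$ by combining a $p$-stable projection with the ball carving of~\cite{AI06}, and the optimal exponent is now known to be $c^{-p}\pm o(1)$ (see~\cite{OWZ14,AIR18}). His analysis of ball carving needs only that $\ell_p$ is $p$-uniformly smooth and $2$-uniformly convex, and he asked whether the method reaches other norms.

The obvious way to hash another norm is to embed it first and pay the distortion in the approximation. In this paper we find out how much better any hash family can do. Let $X$ be a finite-dimensional space that is $p$-uniformly smooth and $q$-uniformly convex with bounded constants, where $1<p<2\le q<\infty$. Let $D$ be its least distortion into $L_1$, and put $\theta=1/p-1/q$. Ignoring constant factors in the number of tables, the best exponent for $X$ satisfies
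\begin{equation}\label{eq:main}
\min\left\{1,\ \Omega\left(\Big(\frac{D}{c\,(\ln n)^{\theta}}\Big)^{p}\right)\right\}\ \le\ \rho\ \le\ O\left(\Big(\frac Dc\Big)^p\right),
\end{equation}
where the lower bound assumes that $D$ exceeds a large constant times $(\ln n)^\theta$. The upper bound (Theorem~\ref{thm:upper}) is the easy direction. Our main results are the lower bound, which holds for each individual norm (Theorem~\ref{thm:lower}), and a construction that attains it up to constant factors throughout this range of parameters (Theorem~\ref{thm:sharp}). Thus hashing can save a factor of order $(\ln n)^{1/p-1/q}$ over embedding, and no more. All three results hold for arbitrary finite-dimensional norms with $p=1$ and $q=\infty$, if $L_1$ is replaced by $L_r$ for a fixed $r<1$. We also deduce that, among norms of dimension $d\gg\ln n$ satisfying the two inequalities that Nguyen uses, the worst-case exponent is $\Theta(\min\{1,c^{-p}(d/\ln n)^{1-p/2}\})$. This is exactly what his volume estimates give when the projection is omitted (Corollary~\ref{cor:carving}).

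The closest earlier result is due to Andoni, Krauthgamer and Razenshteyn~\cite{AKR15}. They show that a $b$-bit sketch with approximation $c$ yields an embedding into $\ell_{1-\eps}$ with distortion $O(bc/\eps)$. Listing hash values turns a family with constant exponent $\rho<1$ into a sketch with $b=n^{\rho+o(1)}$. Since $D\le\sqrt d$ always, the resulting bound says nothing when $d\le n^{2\rho}$. We replace this polynomial in $n$ by the correct power of $\ln n$. The lower bounds of~\cite{MNP07,OWZ14} are for $\ell_p$, and our proof ends with a version of the log-convexity argument of~\cite{OWZ14}. Our lower bound does not apply to data-dependent hashing, which can beat embeddings by polynomial factors in the dimension~\cite{ANNRW18,KNT21}.

\section{Preliminaries}
All normed spaces are real and finite-dimensional, except for embedding targets. Throughout, $n\ge3$ and $c\ge1$.

\begin{definition}[\cite{HIM12}]
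A random function $h$ on $X$ is $(1,c,p_1,p_2)$-sensitive if the probability that $h(x)=h(y)$ is at least $p_1$ whenever $\|x-y\|\le1$, and at most $p_2$ whenever $\|x-y\|\ge c$.
\end{definition}

We fix $p_2=1/n$ and bound $p_1$. This covers the usual exponent $\rho=\ln p_1/\ln p_2$: if $1/p_1=n^{o(1)}$, concatenation gives a $(1,c,n^{-\rho-o(1)},1/n)$-sensitive family.

Fix $p,q$ with either $1<p<2\le q<\infty$ or $(p,q)=(1,\infty)$, and let $\theta=1/p-1/q>0$. Fix also $\kappa\ge1$, and $r\in(0,1]$ with $r<p$. The letter $C$ and the $O,\Omega$ notation stand for constants that depend only on $p,q,r,\kappa$ and may change from line to line.

\begin{definition}
The space $X$ is \emph{regular} if for all $x,y\in X$,
\begin{align}
\tfrac12\left(\|x+y\|^p+\|x-y\|^p\right)&\le\|x\|^p+\kappa^p\|y\|^p,\label{eq:smooth}\\
\tfrac12\left(\|x+y\|^q+\|x-y\|^q\right)&\ge\|x\|^q+\kappa^{-q}\|y\|^q.\label{eq:convex}
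\end{align}
For $(p,q)=(1,\infty)$ we omit \eqref{eq:convex}, so that every norm is regular.
\end{definition}

For $1<p<2$, the space $\ell_p$ satisfies \eqref{eq:smooth} with coefficient $1$ on the last term, and \eqref{eq:convex} with $q=2$ and coefficient $p-1$~\cite{BCL94}. We call these \emph{the two inequalities of $\ell_p$}.

Let $D_r(X)$ be the infimum of the distortions of linear embeddings $T:X\to L_r$. Since $\|Tz\|_r^r$ is an integral of functions $|\xi(z)|^r$ with $\xi\in X^*$, random vectors $Z,W$ satisfy
\begin{equation}\label{eq:transfer}
\E|\xi(Z)|^r\le\E|\xi(W)|^r\ \text{ for all }\xi\in X^*\quad\Longrightarrow\quad \E\|Z\|^r\le D_r(X)^r\,\E\|W\|^r.
\end{equation}

The letters $g_1,g_2,\dots$ denote independent standard Gaussians. Put $\phi(t)=1-e^{-t^2/2}$, and write $\widehat Z(\xi)=\E\cos\xi(Z)$ for a symmetric random vector $Z$. For a random unit vector $x$, let $S_\lambda(x)=\sum_{i\le N}g_ix_i$, where the $x_i$ are copies of $x$, $N$ is Poisson with mean $\lambda$, and everything is independent. Iterating \eqref{eq:smooth} gives $\E\|\sum Z_i\|^p\le\kappa^p\sum\E\|Z_i\|^p$ for independent symmetric $Z_i$. In a regular space we therefore have
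\begin{equation}\label{eq:poisson}
\widehat{S_\lambda(x)}(\xi)=\exp\big(-\lambda\,\E\phi(\xi(x))\big),\qquad \E\|S_\lambda(x)\|^p\le\kappa^p\lambda .
\end{equation}

Our hash families come from correlated sampling (see~\cite{KT02}), of which ball carving is a special case. The \emph{affinity} of two probability densities $f,f'$ is $\int\sqrt{ff'}$. It is multiplicative over product distributions, and it does not decrease when the same map is applied to both distributions. For a random vector $U$, let $\aff_U(z)$ be the affinity of the densities of $U$ and $U+z$. A standard Gaussian vector has $\aff_U(z)=e^{-\|z\|_2^2/8}$.

\begin{lemma}\label{lem:sampling}
Given probability densities $(f_x)_{x\in X}$ on a $\sigma$-finite measure space $\Omega$, there is a random function $h$ with $\alpha^2/4\le\Pr[h(x)=h(y)]\le\alpha$, where $\alpha$ is the affinity of $f_x$ and $f_y$.
\end{lemma}
\begin{proof}
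Take a unit-rate Poisson process on $\Omega\times[0,\infty)^2$. Among its points $(u,v,\tau)$ with $v\le f_x(u)$, let $h(x)$ be the one with the least $\tau$. The collision probability is $\mu/(2-\mu)$, where $\mu=\int\min(f_x,f_y)$. Clearly $\mu\le\alpha$, and $\alpha^2\le\mu(2-\mu)$ by Cauchy--Schwarz.
\end{proof}

\section{The Lower Bound}
In this section $X$ is regular, $B$ is its unit ball, and $D=D_r(X)$. We will build a short random vector $W$ and a long random vector $Z$ with $\widehat W\le\widehat Z^{\rho}$. The difficulty is that $Z$ must be long except with probability $O(1/n)$, while all we know about $X$ is that it does not embed well.

We first turn the distortion into a Fourier inequality. The relation between Hilbertian kernels and embeddings into $L_r$ goes back to~\cite{Nik72,AMM85} and was made quantitative in~\cite{AKR15}. The next two lemmas give the form of it that we need.

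\begin{lemma}\label{lem:alt}
For all $\Delta,\Lambda>0$, at least one of the following holds.
\begin{itemize}
\item[(a)] Some finite sum $\psi(z)=\sum_jw_j\phi(\xi_j(z))$, with $w_j\ge0$ and $\xi_j\in X^*$, satisfies $\psi(z)\le1/\Lambda$ for $\|z\|\le1$ and $\psi(z)\ge1$ for $\|z\|\ge\Delta$.
\item[(b)] There are random unit vectors $x,y$ with $\E\phi(\Delta\xi(y))\le\Lambda\,\E\phi(\xi(x))$ for all $\xi\in X^*$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $S$ be the unit sphere. As $\psi$ ranges over the finite sums, the functions $\psi(\Delta y)-\Lambda\psi(x)$ form a convex cone of continuous functions on $S\times S$. If one of them is strictly positive, then a multiple of that $\psi$ satisfies (a), because $\psi$ is nondecreasing along rays. Otherwise, separate the cone from the open cone of strictly positive functions. This gives a probability measure on $S\times S$ under which every function in the first cone has nonpositive mean, which is (b).
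\end{proof}

\begin{lemma}\label{lem:cert}
If $D>2$, there are $\Delta=\Omega(D)$ and random unit vectors $x,y$ such that for all $\xi\in X^*$,
\begin{equation}\label{eq:cert}
\E\phi(\Delta\xi(y))\le10\,\E\phi(\xi(x))\qquad\text{and}\qquad\Delta^2\,\E\xi(y)^2\le10\,\E\xi(x)^2 .
\end{equation}
\end{lemma}
\begin{proof}
No function $f=\sum_j|\xi_j|^r$ satisfies $1<f<(D/2)^r$ on the unit sphere. Separate the cone of these functions from the open convex set of continuous functions obeying the two bounds. We get a nonzero signed measure $\sigma^+-\sigma^-$ on the sphere such that $\int|\xi|^rd\sigma^+\le\int|\xi|^rd\sigma^-$ for all $\xi$, and the mass of $\sigma^+$ is at least $(D/2)^r$ times that of $\sigma^-$. Both masses are then positive. Normalizing gives random unit vectors $u,v$ with $(D/2)^r\E|\xi(v)|^r\le\E|\xi(u)|^r$.

Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. With independent copies $u_i,v_i$, form the LePage series
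$$U=\sum_i\Gamma_i^{-1/r}g_iu_i,\qquad V=\frac D2\sum_i\Gamma_i^{-1/r}g_iv_i .$$
We have $-\ln\widehat U(\xi)=\int_0^\infty\E\phi(t^{-1/r}\xi(u))\,dt=C_r\E|\xi(u)|^r$, and similarly for $V$. Hence $\widehat V\ge\widehat U$.

There is a constant $R$ with $\Pr[\|U\|>R]\le0.1$ and $\Pr[\|V\|<D/R]\le0.1$. For the first bound, $\E[\|U\|^p\mid\Gamma]\le\kappa^p\sum_i\Gamma_i^{-p/r}$, and this sum is almost surely finite and does not depend on $X$. For the second, condition on everything except $g_1$. The values of $g_1$ with $\|V\|<D/R$ form an interval of length at most $4\Gamma_1^{1/r}/R$.

Suppose that Lemma~\ref{lem:alt}(a) holds with $\Delta=D/R^2$ and $\Lambda=10$. The function $e^{-\psi}$ is the characteristic function of a symmetric compound Poisson distribution on $X^*$, so $\widehat V\ge\widehat U$ gives
$$0.1+e^{-1}\ \ge\ \E e^{-\psi(V/R)}\ \ge\ \E e^{-\psi(U/R)}\ \ge\ 0.9\,e^{-0.1},$$
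which is false. So (b) holds, and this is the first inequality of \eqref{eq:cert}. For the second, replace $\xi$ by $t\xi$ and let $t\to0$.
\end{proof}

Uniform convexity enters only through the following volume estimate.

\begin{lemma}\label{lem:volume}
Let $\xi_1,\dots,\xi_k\in X^*$ have norm at most $1$, and let $\Xi z=(\xi_1(z),\dots,\xi_k(z))$. Then $\Vol(\Xi B)\le(Ck^{-1/q})^k$. Moreover, $|\det(\xi_i(x_j))|\le(Ck^\theta)^k$ for all $x_1,\dots,x_k\in B$.
\end{lemma}
\begin{proof}
The first claim is clear if $q=\infty$ or if $\Xi$ is not onto. Otherwise, for $b\in\R^k$, let $z_i$ be the shortest vector with $\xi_j(z_i)=b_j$ for all $j\le i$, and let $z_0=0$. The midpoint of $z_{i-1}$ and $z_i$ satisfies the first $i-1$ constraints, so its norm is at least $\|z_{i-1}\|$. By \eqref{eq:convex},
$$\|z_i\|^q-\|z_{i-1}\|^q\ge(2\kappa)^{-q}\|z_i-z_{i-1}\|^q\ge(2\kappa)^{-q}|b_i-\xi_i(z_{i-1})|^q .$$
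If $b\in\Xi B$ then $\|z_k\|\le1$. Summing over $i$, we see that the map $b\mapsto(b_i-\xi_i(z_{i-1}))_i$ sends $\Xi B$ into the ball of radius $2\kappa$ in $\ell_q^k$, whose volume is at most $(Ck^{-1/q})^k$. This map preserves volume by Fubini's theorem, since $z_{i-1}$ is a continuous function of $b_1,\dots,b_{i-1}$.

For the second claim, let $a$ be uniform in $[-1,1]^k$. Then $\E\|\sum a_jx_j\|^p\le\kappa^pk$, so the matrix $(\xi_i(x_j))$ maps at least half of the cube into $\kappa(2k)^{1/p}\,\Xi B$. Compare volumes.
\end{proof}

In the next two lemmas, $x,y,\Delta$ are as in Lemma~\ref{lem:cert}. We show that once a short low-dimensional part is removed, $y$ has small variance in every direction. The factor $k^\theta$ is familiar from bounds on the distance of $k$-dimensional subspaces to Euclidean space~\cite{KRT80}, and the triangular matrix below is a standard device from the theory of $s$-numbers.

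\begin{lemma}\label{lem:split}
For every integer $k\ge1$ we can write $y=y'+y''$, where both parts are functions of $y$, the vector $y'$ lies in a fixed subspace of dimension at most $k$, and
$$\E\|y'\|\le Ck^\theta/\Delta,\qquad \E\xi(y'')^2\le(Ck^\theta/\Delta)^2/k\quad\text{whenever }\|\xi\|\le1 .$$
\end{lemma}
\begin{proof}
Let $\mathcal L$ be the space of random variables $\xi(y)$, $\xi\in X^*$, with the $L_2$ inner product. Choose an orthonormal basis $f_1,f_2,\dots$ of $\mathcal L$ greedily: $f_j$ maximizes $\|\E[fy]\|$ among unit vectors $f$ orthogonal to $f_1,\dots,f_{j-1}$. Put $z_j=\E[f_jy]$ and $\sigma_j=\|z_j\|$. Then $y=\sum_jf_jz_j$ almost surely, and the $\sigma_j$ are nonincreasing.

Let $\xi_j$ be a functional of norm $1$ with $\xi_j(z_j)=\sigma_j$. On the span of $f_j,f_{j+1},\dots$, the linear form $f\mapsto\xi_j(\E[fy])$ attains its norm at $f_j$. Hence $\xi_j(z_i)=0$ for $i>j$. For $m\le\dim\mathcal L$, the matrix $T=(\xi_i(z_j))_{i,j\le m}$ is thus triangular with diagonal $\sigma_1,\dots,\sigma_m$. With $\Xi=(\xi_1,\dots,\xi_m)$, \eqref{eq:cert} gives
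$$TT^\top\preceq\E[\Xi y\,(\Xi y)^\top]\preceq10\Delta^{-2}\,\E[\Xi x\,(\Xi x)^\top].$$
For independent copies $x_j$ of $x$, we have $\det\E[\Xi x(\Xi x)^\top]=\E[\det(\xi_i(x_j))^2]/m!$. By Lemma~\ref{lem:volume}, $\sigma_m^{2m}\le(Cm^\theta/\Delta)^{2m}/m!$, and so $\sigma_m\le Cm^{\theta-1/2}/\Delta$.

Take $y'=\sum_{j\le k}f_jz_j$. Either $y''=0$, or $\E\xi(y'')^2=\sum_{j>k}\xi(z_j)^2\le\sigma_{k+1}^2$ by the greedy choice. For a block of indices $J\subseteq[2^i,2^{i+1})$, the greedy choice also gives $\|\sum_{j\in J}f_jz_j\|\le\sigma_{2^i}(\sum_{j\in J}f_j^2)^{1/2}$ pointwise. The mean of the right side is at most $C2^{i\theta}/\Delta$. Summing over $2^i\le k$ bounds $\E\|y'\|$.
\end{proof}

This yields the small-ball estimate. The source of the exponentially small probability is the number of large singular values of a suitable matrix, a quantity that no single sample can change by much.

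\begin{lemma}\label{lem:smallball}
There is a constant $C_0$ with the following property. If $k$ is a positive multiple of $8$ and $\Delta\ge C_0k^\theta$, then for independent copies $y_1,\dots,y_k$ of $y$ and every $v\in X$,
$$\Pr\Big[\Big\|v+\sum_{j\le k}g_jy_j\Big\|\le k^{1/q}/C_0\Big]\le2e^{-k/32}.$$
\end{lemma}
\begin{proof}
Choose, as a measurable function of $y_i$, a functional $y_i^*$ of norm $1$ with $y_i^*(y_i)=1$. Let $H=(y_i^*(y_j))_{i,j\le k}$, and let $\nu$ be the number of singular values of $H$ that are at least $1/2$. Equivalently, $\nu$ is the largest dimension of a subspace on which $\|Ha\|_2\ge\|a\|_2/2$.

Apply Lemma~\ref{lem:split} with $k/8$. If $C_0$ is large, then $\E\|y'\|\le\eps$ and $\E\xi(y'')^2\le\eps^2/k$ with $\eps=1/32$. Write $H=H'+H''$, where $H'=(y_i^*(y'_j))$ has rank at most $k/8$. The diagonal entries of $H''-I$ are $-y_i^*(y_i')$, so its diagonal part has expected nuclear norm at most $\eps k$. For $i\ne j$, the functional $y_i^*$ is independent of $y_j''$. So the off-diagonal part has expected Frobenius norm at most $\eps\sqrt k$, and expected nuclear norm at most $\eps k$. On average, therefore, at most $4\eps k=k/8$ singular values of $H''-I$ exceed $1/2$. Intersecting $\ker H'$ with the span of the remaining right singular vectors shows that $\E\nu\ge3k/4$.

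Replacing one $y_i$ alters one row and one column of $H$, and hence changes $\nu$ by at most $2$. The bounded differences inequality gives
$$\Pr[\nu<k/2]\le\exp\left(-\frac{2(k/4)^2}{4k}\right)=e^{-k/32}.$$

Now fix $y_1,\dots,y_k$ with $\nu\ge m:=k/2$. The principal $m\times m$ minors of $HH^\top$ add up to the $m$th elementary symmetric function of its eigenvalues, which is at least $4^{-m}$. There are at most $4^m$ of them, so one of them, with index set $J$, is at least $16^{-m}$. Let $\Xi=(y_i^*)_{i\in J}$. This minor is the determinant of the covariance of the Gaussian vector $\Xi(v+\sum g_jy_j)$, whose density is therefore at most $4^m$. By Lemma~\ref{lem:volume}, the probability that $\|v+\sum g_jy_j\|\le t$ is at most $(4Ctm^{-1/q})^m$. For $t=k^{1/q}/C_0$ and large $C_0$, this is at most $e^{-m}$.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:lower}
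There is a constant $C$ such that, if $X$ is regular and $D=D_r(X)\ge C(\ln n)^\theta$, then every $(1,c,p_1,1/n)$-sensitive family on $X$ has
$$p_1\le8n^{-\rho},\qquad\text{where }\rho=\min\left\{1,\ \frac1C\Big(\frac{D}{c(\ln n)^\theta}\Big)^p\right\}.$$
\end{theorem}
\begin{proof}
We start by averaging the family over translations. Divide a large cube $Q$ into finitely many Borel cells of diameter at most $1/4$, and give all points of a cell the hash value of one fixed point in it. Let
$$K(z)=\frac1{\Vol(Q)}\,\E\sum_{F}\Vol(F\cap(F+z)),$$
where $F\subseteq Q$ ranges over the resulting buckets. By Plancherel's theorem, $K(z)=\E_\xi\cos\xi(z)$ for some random $\xi\in X^*$. We have $K(z)\le1/n$ for $\|z\|\ge2c$. If $Q$ is large enough, we also have $K(z)\ge3p_1/4$ for $\|z\|\le1/2$.

Let $k=8\lceil4\ln n\rceil$, and take $x,y,\Delta$ from Lemma~\ref{lem:cert}. The assumption on $D$ gives $\Delta\ge C_0k^\theta$. Put
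$$\delta=\frac{2C_0c}{\Delta k^{1/q}},\qquad Z=\delta\Delta\,S_{2k}(y),\qquad W=\delta\,S_{20\rho k}(x).$$
The sum $Z$ has fewer than $k$ terms with probability at most $e^{-k/4}\le1/n$. When it has at least $k$ terms, we condition on the later ones and apply Lemma~\ref{lem:smallball}. Thus $\Pr[\|Z\|\le2c]\le3/n$, and $\E K(Z)\le4/n$.

By \eqref{eq:poisson}, $\E\|W\|^p\le20\kappa^p\rho k\delta^p=O(\rho\,(ck^\theta/D)^p)$, which is at most $2^{-p}/3$ if $C$ is large. Then $\|W\|\le1/2$ with probability at least $2/3$. Since $K\ge0$, we get $\E K(W)\ge p_1/2$.

Finally, \eqref{eq:poisson} and \eqref{eq:cert} show that $\widehat W\le\widehat Z^\rho$ everywhere. As $\rho\le1$, Jensen's inequality gives
\[p_1/2\le\E K(W)=\E_\xi\widehat W(\xi)\le\big(\E_\xi\widehat Z(\xi)\big)^\rho=(\E K(Z))^\rho\le4n^{-\rho}.\qedhere\]
\end{proof}

\begin{corollary}\label{cor:embed}
If a regular space $X$ has a $(1,c,9/n,1/n)$-sensitive family, then $D_r(X)=O(c(\ln n)^\theta)$.
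\end{corollary}
\begin{proof}
Either the assumption on $D$ in Theorem~\ref{thm:lower} fails, or the theorem forces $\rho<1$.
\end{proof}

\begin{remark}
For $q<\infty$, Theorem~\ref{thm:lower} needs some assumption on $D$. On the real line, a randomly shifted grid has $p_1=1-1/c$ and $p_2=0$.
\end{remark}

The upper bound in \eqref{eq:main} can be derived from Nikishin's factorization theorem. It is quicker to use the other branch of Lemma~\ref{lem:alt}.

\begin{theorem}\label{thm:upper}
Every regular space $X$ has a $(1,c,p_1,1/n)$-sensitive family with $p_1\ge\frac14n^{-C(D_r(X)/c)^p}$.
\end{theorem}
\begin{proof}
Suppose that Lemma~\ref{lem:alt}(b) holds with $\Delta=c$. Then $Z=cS_1(y)$ and $W=S_\Lambda(x)$ satisfy $\widehat Z\ge\widehat W$. Since $|t|^r$ is proportional to $\int_0^\infty(1-\cos tu)u^{-1-r}du$, we may apply \eqref{eq:transfer}. The sum $Z$ has exactly one term with probability $1/e$, so $\E\|Z\|^r=\Omega(c^r)$. With \eqref{eq:poisson} we obtain $c=O(D\Lambda^{1/p})$.

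Hence (a) holds with $\Delta=c$ and some $\Lambda=\Omega((c/D)^p)$. The Gaussian kernel is positive definite, so $8\ln n\cdot\psi(u-v)=\|F(u)-F(v)\|_2^2$ for some $F:X\to\ell_2$. Let $f_u$ be the density of a standard Gaussian sequence shifted by $F(u)$, relative to the unshifted one. The affinity of $f_u$ and $f_v$ is $n^{-\psi(u-v)}$. Now apply Lemma~\ref{lem:sampling}.
\end{proof}

\section{The Norm and the Hash Function}
We turn to norms that attain Theorem~\ref{thm:lower}. They are built from a matrix of random signs, through the following well-known fact.

\begin{fact}[\cite{Sch81,LPRTV05}]\label{fact:signs}
For every $d$ there is a $d\times M$ matrix $A$, with $d\le M\le Cd$ and entries $\pm d^{-1/2}$, such that $\|A^\top\xi\|_2\le C\|\xi\|_2$ and $\|A^\top\xi\|_1\ge\sqrt d\,\|\xi\|_2/C$ for all $\xi\in\R^d$.
\end{fact}

Let $A_i$ be the columns of $A$ and $e_j$ the standard basis vectors. By H\"older's inequality, the two bounds give $\frac1M\sum_i|\langle\xi,A_i\rangle|^r=\Omega((\|\xi\|_2/\sqrt d)^r)=\Omega(\frac1d\sum_j|\xi_j|^r)$. By \eqref{eq:transfer}, every normed space $X=(\R^d,\|\cdot\|)$ therefore satisfies
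\begin{equation}\label{eq:distortion}
D_r(X)=\Omega\big(\min_j\|e_j\|\,/\max_i\|A_i\|\big).
\end{equation}
We also have
\begin{equation}\label{eq:flat}
\|Aa\|_\infty\le\|a\|_1/\sqrt d\le Cd^{1/2-1/p}\|a\|_p .
\end{equation}

From now on $s=\ln n$, and $D\ge s^\theta$ is a parameter. Put $L=Ds^{1/q}$, so that $L\ge s^{1/p}$. Choose $d\ge4s^4$ large enough that $\|Aa\|_\infty\le\|a\|_p/L$ for all $a$. By \eqref{eq:flat}, some $d\le CD^{C}$ will do. Let $X$ be $\R^d$ with the norm
\begin{equation}\label{eq:norm}
\|z\|=\min_{z=w+Aa}\left\|\left(\frac{\|w\|_q}{s^{1/q}},\ \frac{\|w\|_2}{s^{1/2}},\ \frac{\|a\|_p}{L}\right)\right\|_q .
\end{equation}

The hash function applies two tests to the difference $z$ of two points, each by correlated sampling from a noise distribution. The first checks that $z=w+Aa$ with $\|w\|_2$ and $\|a\|_p$ small. The second checks the large coordinates of $w$, and it must not be disturbed by $Aa$, which is flat but can be long in $\ell_2$. For this reason its noise contains random multiples of the columns of $A$ at every scale. These are clipped so that they cannot hide a large coordinate.

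For $1\le t<\infty$, let $\gamma_t$ be the distribution on $\R$ with density proportional to $e^{-|u|^t}$. Let $\gamma_\infty$ have density $\frac18\cos^2(\pi u/16)$ on $[-8,8]$. Let $\clip_l$ replace each coordinate of a vector by the nearest point of $[-2^{-l},2^{-l}]$. The hash function is given in Figure~\ref{fig:hash}.

\begin{figure}[ht]
\begin{algbox}
\paragraph{The noise distributions} All the variables below are independent.
\begin{enumerate}
\item Let $G\in\R^d$ be standard Gaussian, and let $\eta\in\R^M$ have entries drawn from $\gamma_p$. Let $f_1$ be the density of $U_1=G+A\eta$.
\item Let $V\in\R^d$ have entries drawn from $\gamma_q$. For integers $0\le l\le\log_2s$, let each entry of $\zeta^l\in\R^M$ be $1$ or $-1$ with probability $\eps_l=2^{-6l-2}$ each, and $0$ otherwise. Let $f_2$ be the density of $U_2=V+\sum_l\clip_l(2^lA\zeta^l)$.
\end{enumerate}
\paragraph{The hash value of $x\in\R^d$}
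\begin{enumerate}
\item Once for all $x$, draw independent unit-rate Poisson processes $\Pi_1,\Pi_2$ on $\R^d\times[0,\infty)^2$.
\item For $i=1,2$, let $h_i(x)$ be the point $(u,v,\tau)\in\Pi_i$ with the least $\tau$ subject to $v\le f_i(u-x)$. Output $(h_1(x),h_2(x))$.
\end{enumerate}
\end{algbox}
\caption{\label{fig:hash}The hash function for the norm \eqref{eq:norm}.}
\end{figure}

\section{Analysis}
We begin with the geometry of the norm.

\begin{lemma}\label{lem:regular}
The space $X$ has $D_r(X)=\Omega(D)$. If $1<p<2\le q<\infty$, it is regular with $\kappa=\max\{(q-1)^{1/2},(p-1)^{-1/2}\}$.
\end{lemma}
\begin{proof}
We have $\|A_i\|\le1/L$. If $e_j=w+Aa$, then $1\le\|w\|_q+\|a\|_p/L$, so $\|e_j\|\ge1/(2s^{1/q})$. Now \eqref{eq:distortion} gives the first claim.

The space $X$ is a quotient of a subspace of the $\ell_q$-sum of $\ell_q$, $\ell_2$ and $\ell_p$. Inequality \eqref{eq:convex} holds in $\ell_q$ by Clarkson's inequality. It holds in $\ell_2$ and $\ell_p$ by raising their $2$-convexity inequalities to the power $q/2$. It passes to $\ell_q$-sums and to subspaces, and it passes to quotients by lifting $x+y$ and $x-y$ to shortest representatives.

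For smoothness, let $\eps$ be a random sign, and consider the inequality $(\E\|x+\eps y\|^q)^{p/q}\le\|x\|^p+\kappa^p\|y\|^p$, which implies \eqref{eq:smooth}. It holds in $\R$ by Bonami's two-point inequality $(\E|x+\eps y|^q)^{2/q}\le x^2+(q-1)y^2$. Two applications of Minkowski's inequality show that it passes to $\ell_t$-sums for $p\le t\le q$. It passes to subspaces, and to quotients by lifting $x$ and $y$.
\end{proof}

By Lemma~\ref{lem:sampling}, two points with difference $z$ collide with probability between $\alpha^2/16$ and $\alpha$, where $\alpha=\aff_{U_1}(z)\aff_{U_2}(z)$. We treat far pairs first. Below, $p'$ and $q'$ are the exponents conjugate to $p$ and $q$.

\begin{lemma}\label{lem:far}
There is a constant $C_1$ such that, if $\aff_{U_1}(z)$ and $\aff_{U_2}(z)$ both exceed $e^{-s}$, then $\|z\|<C_1$.
\end{lemma}
\begin{proof}
Let $U$ be symmetric with density $f$. Applying Cauchy--Schwarz to the square roots of $f(u)e^{\langle\xi,u\rangle}$ and $f(u-z)e^{-\langle\xi,u\rangle}$ gives $\aff_U(z)\le e^{-\langle\xi,z\rangle/2}\,\E e^{\langle\xi,U\rangle}$. Hence for all $\xi$ and $i=1,2$,
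\begin{equation}\label{eq:mgf}
\langle\xi,z\rangle\le2s+2\ln\E e^{\langle\xi,U_i\rangle}.
\end{equation}

The logarithm of the moment generating function of $\gamma_p$ at $t$ is $O(t^2+|t|^{p'})$ if $p>1$, and is $O(t^2)$ for $|t|\le1/2$ if $p=1$. Suppose that
$$s^{1/2}\|\xi\|_2+s^{1/p}\|A^\top\xi\|_{p'}\le s/2.$$
Then $\ln\E e^{\langle\xi,U_1\rangle}=O(s)$ by Fact~\ref{fact:signs}, and so $\langle\xi,z\rangle=O(s)$. The left side of the last display is the support function of the convex body $\{w+Aa:\|w\|_2\le s^{1/2},\ \|a\|_p\le s^{1/p}\}$. It follows that $z=w+Aa$ with $\|w\|_2=O(s^{1/2})$ and $\|a\|_p=O(s^{1/p})=O(L)$.

It remains to show that $\|w\|_q=O(s^{1/q})$. Let $J=\{j:|w_j|\ge1\}$, so that $|J|=O(s)$. Outside $J$, the bound follows from the bound on $\|w\|_2$. Let $\xi$ be supported on $J$ with $\|\xi\|_{q'}\le s^{1/q'}$. Then $\|\xi\|_1=O(s)$. The logarithm of the moment generating function of $\gamma_q$ is $O(|t|^{q'})$, and $\|U_2-V\|_\infty\le2$ because of the clipping. Thus $\ln\E e^{\langle\xi,U_2\rangle}\le O(s)+2\|\xi\|_1=O(s)$. By \eqref{eq:mgf} and duality, $\|z_J\|_q=O(s^{1/q})$. The same bound holds for $w_J$, since $\|Aa\|_\infty=O(1)$.
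\end{proof}

For near pairs, the noise $U_2$ guesses the binary digits of $a$. The cost of guessing a digit depends on its scale but not on the dimension, and this is why no logarithmic factor is lost.

\begin{lemma}\label{lem:near}
If $0<m\le s$ and $\|z\|\le m^{1/p}/L$, then $\aff_{U_1}(z)$ and $\aff_{U_2}(z)$ are at least $e^{-Cm}$.
\end{lemma}
\begin{proof}
Note that $\|z\|\le(m/s)^{1/p}\le1$. So $z=w+Aa$ with $\|w\|_2\le m^{1/2}$, $\|w\|_q\le m^{1/q}$ and $\|a\|_p\le m^{1/p}$.

The scalar inequality $\frac12(|u+t/2|^p+|u-t/2|^p)\le|u|^p+|t/2|^p$ shows that $\aff_{\gamma_p}(t)\ge e^{-|t|^p}$. Therefore $\aff_{U_1}(z)\ge\aff_G(w)\aff_\eta(a)\ge e^{-2m}$.

For $U_2$ we need the corresponding estimate for $\gamma_q$. If $q<\infty$, Jensen's inequality and Taylor's theorem give
$$-\ln\aff_{\gamma_q}(t)\le\E_{u\sim\gamma_q}\left[\tfrac12\big(|u+t/2|^q+|u-t/2|^q\big)-|u|^q\right]=O(t^2+|t|^q).$$
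If $q=\infty$ and $f$ is the density of $\gamma_\infty$, then $1-\aff_{\gamma_\infty}(t)\le\frac{t^2}2\|(\sqrt f)'\|_2^2=\frac{t^2}{2}(\pi/16)^2$, so $-\ln\aff_{\gamma_\infty}(t)=O(t^2)$ for $|t|\le3$. In both cases,
\begin{equation}\label{eq:base}
\aff_V(w+y)\ge\exp\big(-C(m+\|y\|_2^2)\big)\qquad\text{whenever }\|y\|_\infty\le2 .
\end{equation}

Expand the integer part of each $|a_i|\le s$ in binary, keeping the sign of $a_i$. This gives $a=a'+\sum_l2^lb^l$, where $0\le l\le\log_2s$, $b^l\in\{0,\pm1\}^M$, and $a'$ holds the signed fractional parts. We have
$$\sum_l2^l\|b^l\|_1\le\|a\|_p^p\le m,\qquad\|a'\|_2^2\le\|a'\|_p^p\le m .$$
Let $\Sigma=\{(i,l):b_i^l\ne0\}$. Consider the event that $\zeta^l_i=0$ for all $(i,l)\in\Sigma$, and the event that $\zeta_i^l=b_i^l$ for all $(i,l)\in\Sigma$. Since $\ln(1/\eps_l)=O(2^l)$, each has probability at least $P=\prod_{(i,l)\in\Sigma}\eps_l\ge e^{-Cm}$. Let $v^l$ be the value of $2^lA\zeta^l$ after the entries in $\Sigma$ are set to zero. It is independent of both events. On the two events, $U_2-V$ equals respectively
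$$T_0=\sum_l\clip_l(v^l)\qquad\text{and}\qquad T_1=\sum_l\clip_l(v^l+2^lAb^l).$$
Thus $f_2(u)\ge P\,\E f_V(u-T_i)$ for $i=0,1$, where $f_V$ is the density of $V$. Use $i=1$ for $f_2(u)$ and $i=0$ for $f_2(u-z)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:guess}
\aff_{U_2}(z)\ge P\;\E\aff_V(z+T_0-T_1)=P\;\E\aff_V(w+y),
\end{equation}
where
$$y=Aa'+\sum_l\delta^l,\qquad\delta^l=2^lAb^l+\clip_l(v^l)-\clip_l(v^l+2^lAb^l).$$

We now bound the clipping errors $\delta^l$. The function $t\mapsto t-\clip_l(t)$ is $1$-Lipschitz, so $|\delta_j^l|\le2^l|(Ab^l)_j|$. By \eqref{eq:flat} and $d\ge4s^4$,
$$\sum_l2^l\|Ab^l\|_\infty\le s/\sqrt d\le1/(2s).$$
Together with $\|Aa'\|_\infty\le m^{1/p}/L\le1$, this gives $\|y\|_\infty\le2$. Since $1/(2s)\le2^{-l-1}$, it also shows that $\delta_j^l=0$ unless $|v_j^l|>2^{-l-1}$. The variable $v_j^l$ has mean zero and variance $O(4^l\eps_l)$, so by Chebyshev's inequality this happens with probability $O(16^l\eps_l)=O(4^{-l})$. Hence
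$$\E\|\delta^l\|_2^2=O(4^{-l})\,\|2^lAb^l\|_2^2=O(\|b^l\|_1)=O(2^{-l}m).$$
The triangle inequality in $L_2$ and $\|Aa'\|_2=O(\sqrt m)$ now give $\E\|y\|_2^2=O(m)$. The lemma follows from \eqref{eq:base}, \eqref{eq:guess} and Jensen's inequality.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $1<p<2\le q<\infty$ or $(p,q)=(1,\infty)$, and let $D\ge(\ln n)^\theta$. There is a space $X$ of dimension at most $CD^C$, regular with $\kappa$ depending only on $p$ and $q$, such that $D_r(X)=\Omega(D)$ and, for every $c\ge1$, $X$ has a $(1,c,p_1,1/n)$-sensitive family with
$$p_1\ge\tfrac1{16}\,n^{-\rho},\qquad\rho=C\Big(\frac{D}{c(\ln n)^\theta}\Big)^p .$$
\end{theorem}
\begin{proof}
Take the norm \eqref{eq:norm} and use Lemma~\ref{lem:regular}. Put $m=(C_1L/c)^p=C_1^p\,(D/(cs^\theta))^p\,s$. If $m\le s$, multiply the input by $C_1/c$ and hash it as in Figure~\ref{fig:hash}. Far pairs collide with probability at most $e^{-s}$ by Lemma~\ref{lem:far}, and near pairs with probability at least $e^{-Cm}/16$ by Lemma~\ref{lem:near}. If $m>s$, use the function that is constant with probability $1/n$ and is the identity otherwise.
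\end{proof}

So Theorem~\ref{thm:lower} is tight up to its constants. Taking $D$ to be a small constant times $c(\ln n)^\theta$ shows that Corollary~\ref{cor:embed} is tight too, once $c$ and $n$ exceed a constant. We end by returning to the class of norms that Nguyen's argument covers.

\begin{corollary}\label{cor:carving}
Let $1<p<2$, let $d\ge C\ln n$, and put $\rho_*=c^{-p}(d/\ln n)^{1-p/2}$. Every norm on $\R^d$ that satisfies the two inequalities of $\ell_p$ has a $(1,c,p_1,1/n)$-sensitive family with $p_1=\Omega(n^{-C\rho_*})$, given by ball carving. For some such norm, every $(1,c,p_1,1/n)$-sensitive family has $p_1\le8n^{-\min\{1,\rho_*/C\}}$.
\end{corollary}
\begin{proof}
The first claim is implicit in~\cite{Ngu13}. Let $U$ be uniform in the unit ball. The proof of~\cite[Lemma 9]{Ngu13} derives the following from the two inequalities alone, for $t\le2$ and $\tau\le1/8$:
\begin{align*}
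\aff_U(z)&\le(1-(p-1)t^2/4)^{d/2}&&\text{if }\|z\|\ge t,\\
\aff_U(z)&\ge(1-3\tau)^{d/p}-2(1-4\tau)^{d/p}&&\text{if }\|z/2\|^p\le\tau .
\end{align*}
Take $t^2=8\ln n/((p-1)d)$ and $\tau=\max\{(t/(2c))^p,4/d\}$. The first bound is at most $1/n$, and the second is at least $\frac12e^{-6\tau d}=\Omega(n^{-C\rho_*})$. Multiply the input by $t/c$ and apply Lemma~\ref{lem:sampling}.

For the second claim, take $A$ from Fact~\ref{fact:signs} and let $\|z\|=\min\{\|a\|_p:Aa=z\}$. As a quotient of $\ell_p$, this space inherits both inequalities. By \eqref{eq:distortion} and \eqref{eq:flat}, its distortion into $L_1$ is $\Omega(d^{1/p-1/2})$. Apply Theorem~\ref{thm:lower} with $q=2$.
\end{proof}

\section{Discussion}
Among norms that satisfy the two inequalities of $\ell_p$, the exponent $O(c^{-p})$ extends to those with bounded distortion into $L_1$. At constant approximation, no exponent bounded below $1$ is possible for any of them with distortion $\omega((\ln n)^{1/p-1/2})$, and this threshold cannot be lowered. It would be interesting to find an invariant that locates each individual norm within the range \eqref{eq:main}. We have also not bounded the time needed to evaluate the hash function of Figure~\ref{fig:hash}, and we leave open whether Theorem~\ref{thm:sharp} can be achieved with evaluation time $d^{O(1)}n^{o(1)}$.

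\end{document}
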